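# A Short Proof of the Debiasing Theorem for the Compositional Group Lasso

Claude

*Autonomous unpublished manuscript*

This note gives a self-contained proof of the debiasing theorem of Lee and Jung (their Theorem 2), including the error bounds on which it rests (their Theorem 1). The proof quotes no concentration inequality, uses no covering argument, and yields smaller constants.

## 1 Rationale for a shorter proof

The debiased estimator differs from a Gaussian vector by a remainder, which Hölder's inequality bounds by the product of two errors. One is the error of the group lasso, and the other is the error in inverting the Gram matrix. We keep this decomposition, which follows Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014), and was adapted to compositions by Shi et al. (2016). The work lies in bounding the two errors, and we shorten it in three places.

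- **Bounding the estimation error** (Bickel et al., 2009, Lounici et al., 2011). The usual proof applies a restricted eigenvalue (RE) condition to the true support, and a second one to an enlarged support. We apply one condition once, to the $s$ largest groups of the error. Passing to the largest coordinates is a known way to compare RE conditions (Zhou, 2009; see also Bellec et al., 2018). Doing so within the basic inequality makes the comparison unnecessary.

- **Passing from linear forms to a Euclidean norm** (Vershynin, 2012, Cai et al., 2022). The standard method combines a net of the sphere with Bernstein's inequality. Zhivotovskiy (2024) avoids nets through a variational principle. Closest to our argument, Altschuler and Talwar (2022) and Liu et al. (2025) average the moment generating function over the sphere, which leads to estimates for Bessel functions. We average over the solid ball, where it is enough to apply Jensen's inequality on a smaller ball inside it. Restricting an average to a shrunken copy of a convex set is a device familiar from Blum and Kalai (1999).

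- **Treating all sample sizes** (Javanmard and Montanari, 2014, Shi et al., 2016). Bernstein's inequality has two regimes, and the usual feasibility bound needs $n$ large enough for the Gaussian regime to apply. We observe that for smaller $n$ the zero matrix is feasible. A single exponential moment therefore suffices, with no condition on $n$.

The two scalar moment calculations below are classical. They are those behind the inequalities of Bernstein and of Laurent and Massart (2000), and we write out both.

### 1.1 Model and estimators

Let $G_1,\dots,G_M$, with $M\ge2$, be a partition of $[p]=\{1,\dots,p\}$. Put $m_j=|G_j|$ and $m=\max_jm_j$. For $v\in\mathbb R^p$ and $S\subset[M]$, let $v_S$ be the restriction of $v$ to the groups in $S$, and set
$$\|v\|_{2,1}=\sum_j\|v_{G_j}\|_2,\qquad \|v\|_{2,\infty}=\max_j\|v_{G_j}\|_2 .$$
The Cauchy–Schwarz inequality in each group gives
$$|u^Tv|\le\|u\|_{2,\infty}\|v\|_{2,1}.\tag{1}$$
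For a matrix $A$, $\|A\|$ is the spectral norm and $\|A\|_{2,\infty}$ is the largest $(2,\infty)$-norm of a row.

Let $Z\in\mathbb R^{n\times p}$ hold the logarithms of $r$ compositions, and let $C=\mathrm{diag}(\mathbf 1_{p_1},\dots,\mathbf 1_{p_r})$. The projection $P=I_p-C(C^TC)^{-1}C^T$ subtracts the mean within each composition. With $\widetilde Z=ZP$, the model is
$$y=\widetilde Z\beta^*+\epsilon,\qquad C^T\beta^*=0,\qquad \epsilon\mid Z\sim N(0,\sigma^2I_n),$$
where $\beta^*$ has at most $s$ nonzero groups and $1\le s\le M$. Write $\widehat\Sigma=\widetilde Z^T\widetilde Z/n$ and $\widehat\Sigma_j=\widetilde Z_{G_j}^T\widetilde Z_{G_j}/n$.

The compositional group lasso is any
$$\hat\beta\in\operatorname*{argmin}_{C^T\beta=0}\Big\{\frac1{2n}\|y-\widetilde Z\beta\|_2^2+\lambda\|\beta\|_{2,1}\Big\}.\tag{2}$$
Throughout, $q>0$ is fixed and $\lambda>0$ satisfies
$$\lambda\ge\max_{j\in[M]}\frac{2\sigma}{\sqrt n}\sqrt{\operatorname{trace}(\widehat\Sigma_j)+2\|\widehat\Sigma_j\|\big(2q\log M+\sqrt{m_jq\log M}\big)}.\tag{3}$$

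Fix $c>0$ and put $\gamma=c\sqrt{(\log M)/n}$. Call a $p\times p$ matrix $A$ *feasible* if
$$\|A\widehat\Sigma-P\|_{2,\infty}\le\gamma.\tag{4}$$
Let $\widehat\Theta$ be any function of $Z$ that is feasible whenever a feasible matrix exists. The usual choice minimizes $a^T\widehat\Sigma a$ for each row $a^T$, subject to (4). The debiased estimator is
$$\hat\beta^d=\hat\beta+\frac1n\widehat\Theta\widetilde Z^T(y-\widetilde Z\hat\beta).$$

### 1.2 Conditions and results

**Condition RE($s$), with constant $\kappa>0$.** We have $\kappa\|v_S\|_2\le\|\widetilde Zv\|_2/\sqrt n$ whenever $|S|\le s$, $C^Tv=0$ and $\|v_{S^c}\|_{2,1}\le3\|v_S\|_{2,1}$.

**Condition D.** The rows $z_1^T,\dots,z_n^T$ of $\widetilde Z$ are i.i.d. The matrix $\Sigma=\mathbb Ez_1z_1^T$ has the same range as $P$, and its nonzero eigenvalues lie in $[C_{\min},C_{\max}]\subset(0,\infty)$. With $\Theta$ the pseudoinverse of $\Sigma$, the vector $\Theta^{1/2}z_1$ has sub-Gaussian norm at most $\phi$, meaning that
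$$\big(\mathbb E|v^T\Theta^{1/2}z_1|^k\big)^{1/k}\le\phi\sqrt k\,\|v\|_2\qquad(v\in\mathbb R^p,\ k\ge1).$$

**Theorem 1.** *Fix a design satisfying RE($s$) with constant $\kappa$. With probability at least $1-M^{1-q}$, the error $h=\hat\beta-\beta^*$ of every solution of (2) satisfies*
$$\frac1n\|\widetilde Zh\|_2^2\le\frac{9\lambda^2s}{\kappa^2},\qquad\|h\|_{2,1}\le\frac{4\lambda s}{\kappa^2},\qquad\|h\|_2\le\frac{6\lambda\sqrt s}{\kappa^2}.$$

**Theorem 2.** *We have $\sqrt n(\hat\beta^d-\beta^*)=B+\Delta$, where*
$$B\mid Z\sim N(0,\sigma^2\widehat\Theta\widehat\Sigma\widehat\Theta^T),\qquad\Delta=\sqrt n\,(P-\widehat\Theta\widehat\Sigma)(\hat\beta-\beta^*).$$
*Assume Condition D, and let $\mathcal R$ be the event that RE($s$) holds with constant $\kappa$. Then*
$$\mathbb P\Big(\mathcal R\cap\Big\{\|\Delta\|_\infty>\frac{4c\lambda s\sqrt{\log M}}{\kappa^2}\Big\}\Big)\le M^{1-q}+p\,3^mM^{-c_0},\qquad c_0=\frac{c^2C_{\min}}{108\,\phi^4C_{\max}}-1.\tag{5}$$

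Both $\lambda$ and $\kappa$ may depend on $Z$. If RE($s$) is assumed outright, as Lee and Jung do, the event $\mathcal R$ can be dropped.

We compare with their results as they appear in the proofs of their supplement (Sections S2.2–S2.4), since the main article was not available to us. In Theorem 1 their constants are $16$, $16$ and $4\sqrt{10}$, and their third bound assumes RE($2s$), which implies RE($s$) with the same constant. In (5) they have $16$ in place of $4$, and $24e^2>177$ in place of $108$. They also have a factor $2$ on both probability terms, and an unspecified exponential factor in $m$ in place of $3^m$.

Two of their displays contain slips. The $\ell_2$ bound lacks the square on the RE constant, and the threshold for $\Delta$ has an extra factor $n^{-1/2}$. Section 2.3 shows that both corrections are necessary. Their later results, which involve estimating $\sigma$, are not treated here.

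## 2 Proofs and Technical Details

### 2.1 Proof of Theorem 1

The noise enters only through the following form of the Laurent–Massart bound.

**Lemma 1.** *If $W\sim N(0,A)$ in $\mathbb R^d$ and $x>0$, then*
$$\mathbb P\big(\|W\|_2^2>\operatorname{trace}(A)+2\|A\|(\sqrt{dx}+x)\big)\le e^{-x}.$$

*Proof of Lemma 1.* The case $A=0$ is trivial, so by scaling assume $\|A\|=1$. Let $\mu_1,\dots,\mu_d\in[0,1]$ be the eigenvalues of $A$. For $0<t<1/2$ we have $\mathbb Ee^{t\|W\|_2^2}=\prod_i(1-2t\mu_i)^{-1/2}$, and hence
$$\log\mathbb Ee^{t(\|W\|_2^2-\operatorname{trace}A)}=\sum_{i=1}^d\sum_{k\ge2}\frac{(2t\mu_i)^k}{2k}\le\frac{dt^2}{1-2t}.$$
At $t=\sqrt x/(\sqrt d+2\sqrt x)$ the right side equals $t\sqrt{dx}$. Markov's inequality then bounds the probability by $e^{-t(\sqrt{dx}+2x)}=e^{-x}$. □

*Proof of Theorem 1.* Apply Lemma 1, with $x=q\log M$, to each vector $\widetilde Z_{G_j}^T\epsilon/(\sigma\sqrt n)\sim N(0,\widehat\Sigma_j)$. By (3), the event
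$$\mathcal A=\{\|\widetilde Z^T\epsilon/n\|_{2,\infty}\le\lambda/2\}$$
has probability at least $1-M^{1-q}$. We work on this event.

Let $S$ index $s$ groups with the largest norms $\|h_{G_j}\|_2$, and put
$$a=\|h_S\|_{2,1},\qquad b=\|h_{S^c}\|_{2,1},\qquad R=\|\widetilde Zh\|_2/\sqrt n,\qquad D=\lambda\sqrt s/\kappa.$$
If $T$ indexes the nonzero groups of $\beta^*$, the triangle inequality and the choice of $S$ give
$$\|\beta^*\|_{2,1}-\|\hat\beta\|_{2,1}\le\|h_T\|_{2,1}-\|h_{T^c}\|_{2,1}\le a-b.$$
Comparing the objective (2) at $\hat\beta$ and at $\beta^*$, and using (1), we obtain
$$R^2\le\frac2n\epsilon^T\widetilde Zh+2\lambda(a-b)\le\lambda(3a-b).\tag{6}$$
In particular $b\le3a$. Since $C^Th=0$, condition RE($s$) gives $\|h_S\|_2\le R/\kappa$. As $a\le\sqrt s\|h_S\|_2$, it follows that $\lambda a\le DR$. Thus (6) yields
$$R\le3D,\qquad\lambda(a+b)\le4DR-R^2\le4D^2,$$
which are the first two bounds.

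Every group outside $S$ has norm at most $a/s$, so $\|h_{S^c}\|_2^2\le ab/s\le3a^2/s\le3\|h_S\|_2^2$. Therefore $\|h\|_2\le2\|h_S\|_2\le6D/\kappa$. □

### 2.2 Proof of Theorem 2

It remains to show that (4) can be met with high probability.

**Lemma 2.** *Under Condition D, a feasible matrix exists with probability at least $1-p\,3^mM^{-c_0}$.*

*Proof of Lemma 2.* Put $K=2\phi^2\sqrt{C_{\max}/C_{\min}}$. Fix $i\in[p]$, $j\in[M]$ and a vector $u$ in the unit ball of $\mathbb R^{G_j}\subset\mathbb R^p$. Since $\Sigma^{1/2}\Theta^{1/2}z_\ell=Pz_\ell=z_\ell$, we may write
$$Y_\ell:=(u^Tz_\ell)(e_i^T\Theta z_\ell)=\langle\Sigma^{1/2}u,\Theta^{1/2}z_\ell\rangle\,\langle\Theta^{1/2}e_i,\Theta^{1/2}z_\ell\rangle .$$
Condition D and the Cauchy–Schwarz inequality give
$$\mathbb EY_\ell=u^TPe_i,\qquad\mathbb E|Y_\ell|^k\le(kK)^k\quad(k\ge1).$$
Taking $k=1$ and maximizing over $u$, $i$ and $j$ shows that $\|P\|_{2,\infty}\le K$. So the zero matrix is feasible if $\gamma\ge K$.

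Suppose now that $\gamma<K$. We show that $\Theta$ is feasible with the stated probability. Let $W=n(\widehat\Sigma\Theta e_i-Pe_i)_{G_j}$, so that $u^TW=\sum_\ell(Y_\ell-\mathbb EY_\ell)$. Take $t=\gamma/(9K^2)$, for which $tK<1/9$. We use $\log x\le x-1$, and the bound $k^k/k!\le2\cdot3^{k-2}$ for $k\ge2$, which follows by induction from $(1+1/k)^k\le3$. They give
$$\log\mathbb Ee^{tu^TW}\le n\,\mathbb E\big(e^{tY_1}-1-tY_1\big)\le n\sum_{k\ge2}\frac{(ktK)^k}{k!}\le\frac{2nt^2K^2}{1-3tK}\le3nt^2K^2.\tag{7}$$

Next let $U$ be uniform on the unit ball of $\mathbb R^{G_j}$, independent of the data. For $w\ne0$, the ball of radius $1/3$ centered at $2w/(3\|w\|_2)$ lies in the unit ball, and it contains $U$ with probability $3^{-m_j}$. Jensen's inequality on this smaller ball gives
$$\mathbb E_Ue^{U^Tw}\ge3^{-m}e^{2\|w\|_2/3},\tag{8}$$
which also holds for $w=0$.

Take $w=tW$ in (8) and integrate over the data. By Fubini's theorem and (7), $\mathbb Ee^{2t\|W\|_2/3}\le3^me^{3nt^2K^2}$. Markov's inequality now gives
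$$\mathbb P(\|W\|_2>n\gamma)\le3^m\exp\Big(3nt^2K^2-\frac23nt\gamma\Big)=3^m\exp\Big(-\frac{n\gamma^2}{27K^2}\Big)=3^mM^{-c_0-1}.$$
Summing over the $pM$ pairs $(i,j)$ proves the lemma. □

*Proof of Theorem 2.* Let $h=\hat\beta-\beta^*$. Since $y-\widetilde Z\hat\beta=\epsilon-\widetilde Zh$ and $Ph=h$,
$$\sqrt n(\hat\beta^d-\beta^*)=n^{-1/2}\widehat\Theta\widetilde Z^T\epsilon+\sqrt n(P-\widehat\Theta\widehat\Sigma)h.$$
The first term is $B$. It has the stated conditional law because $\widehat\Theta$ is a function of $Z$.

Apply Lemma 2, and apply Theorem 1 conditionally on $Z$. On $\mathcal R$, outside an event of probability at most $M^{1-q}+p\,3^mM^{-c_0}$, the matrix $\widehat\Theta$ is feasible and $\|h\|_{2,1}\le4\lambda s/\kappa^2$. Then (1), applied to each row, gives
$$\|\Delta\|_\infty\le\sqrt n\,\gamma\,\|h\|_{2,1}\le\frac{4c\lambda s\sqrt{\log M}}{\kappa^2}.\qquad\square$$

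*Remark.* One may replace $\widehat\Theta$ by $P\widehat\Theta P$ to ensure $C^T\hat\beta^d=0$, as in Shi et al. (2016). The remainder then becomes $P\Delta$. Since $P$ subtracts means, $\|P\Delta\|_\infty\le2\|\Delta\|_\infty$. So Theorem 2 holds for this version with the constant $8$ in place of $4$, which is still below $16$.

### 2.3 On the necessity of the two corrections

This section is not used in the proofs. It shows that the two misprinted bounds are false, so nothing is lost by correcting them.

Take $p=M=s=2$, singleton groups and $C=(1,1)^T$. Let $\beta^*=v=(1,-1)^T/\sqrt2$, and let $z_\ell=\pm v$ with equal probabilities. Then $\widehat\Sigma=\Sigma=P=vv^T$, and the RE conditions and Condition D hold with all constants equal to $1$. Choose $\lambda$ with equality in (3), so that $\lambda\to0$ as $n\to\infty$.

Put $\zeta=v^T\widetilde Z^T\epsilon/n$. Up to a constant, the objective (2) at $\beta=xv$ is $\frac12(x-1-\zeta)^2+\sqrt2\lambda|x|$. On $\mathcal A$ we have $|\zeta|\le\lambda/\sqrt2$. Hence, on $\mathcal A$ and for large $n$,
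$$h=(\zeta-\sqrt2\lambda)v,\qquad\|h\|_\infty\ge\lambda/2.$$
Fix $q$ and $c$ so large that $\mathbb P(\mathcal A)>1/2$ and the printed failure probabilities are below $1/2$.

*The threshold for $\Delta$.* For $\gamma<1/2$, the usual choice of $\widehat\Theta$ gives $\widehat\Theta\widehat\Sigma=(1-2\gamma)P$. Thus $\Delta=2\gamma\sqrt n\,h$, and $\|\Delta\|_\infty\ge c\lambda\sqrt{\log2}$ on $\mathcal A$. For large $n$ this exceeds the printed threshold $16c\lambda s\sqrt{\log M}/(\kappa^2\sqrt n)$.

*The $\ell_2$ bound.* The printed bound is $4\lambda\sqrt{10s}/\kappa_2$, where $\kappa_2$ is the RE($2s$) constant. Multiply $\widetilde Z$, $\lambda$ and $\kappa_2$ by $\tau>0$, and divide $\beta^*$ by $\tau$. The hypotheses, the event $\mathcal A$ and the printed bound are unchanged, while $h$ becomes $h/\tau$. The bound therefore fails on $\mathcal A$ for small $\tau$.

## 3 Additional Table

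Table 1: Ingredients of the two proofs.

| Step | Lee and Jung | This note |
|---|---|---|
| Noise | Quoted weighted chi-square inequality | One exponential moment (Lemma 1) |
| Error bounds | General oracle inequality, RE($s$), RE($2s$), and a sum over ordered groups | Inequality (6) and one use of RE($s$) |
| Feasibility | Quoted product and centering bounds for $\psi_1$-norms, and a quoted vector concentration inequality | One exponential moment (7), averaged by (8) |
| Small $n$ | Second regime of the tail bound not treated | The zero matrix is feasible |

## References

Altschuler, J. M. and Talwar, K. (2022), "Concentration of the Langevin algorithm's stationary distribution," arXiv:2212.12629.

Bellec, P. C., Lecué, G., and Tsybakov, A. B. (2018), "Slope meets Lasso: improved oracle bounds and optimality," *The Annals of Statistics*, 46, 3603–3642.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009), "Simultaneous analysis of Lasso and Dantzig selector," *The Annals of Statistics*, 37, 1705–1732.

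Blum, A. and Kalai, A. (1999), "Universal portfolios with and without transaction costs," *Machine Learning*, 35, 193–205.

Cai, T. T., Zhang, A. R., and Zhou, Y. (2022), "Sparse group lasso: Optimal sample complexity, convergence rate, and statistical inference," *IEEE Transactions on Information Theory*, 68, 5975–6002.

Javanmard, A. and Montanari, A. (2014), "Confidence intervals and hypothesis testing for high-dimensional regression," *Journal of Machine Learning Research*, 15, 2869–2909.

Laurent, B. and Massart, P. (2000), "Adaptive estimation of a quadratic functional by model selection," *The Annals of Statistics*, 28, 1302–1338.

Lee, S. and Jung, S. (n.d.), "Supplementary material for Debiased group lasso for multiple compositional data."

Liu, Z., Power, S., and Chen, Y. (2025), "A new proof of sub-Gaussian norm concentration inequality," arXiv:2503.14347.

Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. (2011), "Oracle inequalities and optimal inference under group sparsity," *The Annals of Statistics*, 39, 2164–2204.

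Shi, P., Zhang, A., and Li, H. (2016), "Regression analysis for microbiome compositional data," *The Annals of Applied Statistics*, 10, 1019–1040.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014), "On asymptotically optimal confidence regions and tests for high-dimensional models," *The Annals of Statistics*, 42, 1166–1202.

Vershynin, R. (2012), "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, 210–268.

Zhang, C.-H. and Zhang, S. S. (2014), "Confidence intervals for low dimensional parameters in high dimensional linear models," *Journal of the Royal Statistical Society: Series B*, 76, 217–242.

Zhivotovskiy, N. (2024), "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle," *Electronic Journal of Probability*, 29, 1–28.

Zhou, S. (2009), "Restricted eigenvalue conditions on subgaussian random matrices," arXiv:0912.4045.
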